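# Exceptional Exponents of Harmonic Positional Encodings for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-harmonic distances are a family of positional encodings that includes the effective resistance ($k=1$) and the biharmonic distance ($k=2$). Flora, Black, Wong and Nayyeri (2026) proved that if the Weisfeiler-Lehman (WL) test with one of these distances separates two $n$-vertex graphs, then at most $O(n^5)$ exponents $k$ fail to separate them. We study how many such exceptional exponents there can be and where they can lie. We construct unweighted graphs with $\Omega(n^2)$ exceptional exponents, and we lower the upper bound to $O(n^3\log n)$. For message passing on graphs with bounded color classes, the answer is $\Theta(n^2)$. We also show that every finite set of positive rationals is exactly the exceptional set of some pair of graphs, and that the failures of concatenated distances can be prescribed just as freely. Finally, at least $n/6-O(1)$ of the distances $k=1,2,\dots$ are needed to match the complete spectral encoding. A linear bound persists when linearly many walk counts and eigenspaces are mixed in.

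## 1 Introduction

Graph transformers and message-passing neural networks (MPNNs) often receive global structure through a positional encoding (PE), which attaches a vector to each pair of vertices. Complete spectral PEs have linearly many channels, so in practice only a few are kept.

Flora et al. (2026) began the theoretical study of this truncation and proposed the $k$-harmonic distances as single-channel PEs. They proved three results about the choice of exponent.

- The exponents $1,\dots,2n$ together are as strong as all eigenspace projections (their Theorem 4.6).
- An MPNN can need linearly many more layers with $k=1$ than with $k=2$ (their Theorem 4.7).
- If one exponent separates two graphs, then all but $O(n^5)$ exponents do (their Theorem 4.8).

The last result suggests that exponents are nearly interchangeable, and one might expect much more to be true. As a function of $k$, a squared harmonic distance is a sum of fewer than $n$ exponentials, so two different such functions agree only $O(n)$ times. This makes $O(n)$ the natural guess for the number of exceptions. One might also hope that some integer exponent dominates another, or that a few exponents suffice once they are mixed with other PEs.

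### 1.1 Our Contributions

We show that these expectations fail on connected unweighted graphs, both for transformers and for MPNNs.

First, we construct pairs of graphs with $\Omega(n^2)$ exceptional exponents (Theorem 4.1). We also improve the upper bound from $O(n^5)$ to $O(n^3\log n)$. For MPNNs on graphs with bounded color classes we obtain $O(n^2)$, which our construction matches (Theorem 4.2).

Second, we determine which failure patterns are possible for rational exponents. The sets of exponents whose concatenation fails can form any finite family that is closed under subsets (Theorem 4.3). In particular, the gap between resistance and biharmonic distance can be one iteration against permanent failure, in either direction.

Third, the bound $2n$ is optimal up to a constant factor. This holds on graphs of bounded degree, and it survives mixing with truncated walk and eigenspace encodings (Theorem 4.4).

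## 2 Related Work

**$k$-harmonic distances.** Black et al. (2024a) introduced these distances. Effective resistance was used as a PE by Zhang et al. (2023) and Velingker et al. (2023). The closest work to ours is Flora et al. (2026), who also give a weighted pair on which resistance fails and eigenspace projections succeed. We know of no earlier lower bound on the number of exceptional exponents that grows with $n$, and of no earlier improvement of $O(n^5)$.

**Expressivity of positional encodings.** Zhang et al. (2024) and Black et al. (2024b) compare complete spectral PEs. Gai et al. (2025) characterize the power of adjacency eigenspace projections using graphs built from parallel paths. Our theta graphs are a version of the construction of Cai, Fürer and Immerman (1992), or CFI, over such parallel paths. Hordan et al. (2026) use the $\pm1$ vectors of CFI gadgets to design multigraphs with simple spectrum that WL tests cannot separate. Our pairs, by contrast, are separated by the complete PE and lose their difference only at chosen exponents.

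**Techniques.** Our decomposition of the Laplacian extends the one for 2-lifts (Bilu & Linial, 2006), and our twists are a switching in the spirit of Godsil & McKay (1982). The cancellation in our chains is that of a balanced Wheatstone bridge, and resembles Aharonov–Bohm caging (Vidal et al., 1998). The upper bound uses the smaller-half idea of Hopcroft (1971).

## 3 Background

Graphs are simple and unweighted, with adjacency matrix $A$ and Laplacian $L=\sum_\lambda\lambda\Pi_\lambda$, where $\Pi_\lambda$ projects onto the eigenspace of $\lambda$.

**Harmonic distances.** For real $k$, let $L^{-k}=\sum_{\lambda>0}\lambda^{-k}\Pi_\lambda$ and
$$h_k(u,v)=(1_u-1_v)^TL^{-k}(1_u-1_v).$$
The ***$k$-harmonic distance*** is $\sqrt{h_k}$. The square root does not affect any test below, so we omit it.

**WL tests.** For a symmetric PE $\psi$, the ***dense $\psi$-WL test*** starts from a constant coloring and repeats
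$$\chi^{(i+1)}(v)=\big(\chi^{(i)}(v),\ \{\!\!\{(\chi^{(i)}(u),\psi(u,v)):u\in V_G\}\!\!\}\big).$$
In the ***sparse test***, $u$ ranges over the neighbors of $v$. A test distinguishes two graphs if their multisets of colors differ at some iteration. The dense test captures Graphormer-GD transformers (Zhang et al., 2023), and the sparse test bounds MPNNs with edge features $\psi$. ***EP-WL*** is the dense test with $\psi(u,v)=\{(\lambda,\Pi_\lambda(u,v))\}_\lambda$.

**Stable partitions.** On $V=V_G\sqcup V_H$, define the ***label*** $\ell(u,v)$ to be $\psi(u,v)$ if $u$ and $v$ lie in the same graph (dense test) or are adjacent (sparse test). All other pairs have label $\bot$.

An ordered pair $(X,Y)$ of vertex sets is ***uniform*** if the ***row*** $\{\!\!\{\ell(u,v):v\in Y\}\!\!\}$ is the same for all $u\in X$. A partition of $V$ is ***stable*** if every pair of cells is uniform. It is ***balanced*** if every cell has equally many vertices from $G$ and $H$.

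**Lemma 3.1 (Folklore).** *A test fails to distinguish $G$ and $H$ if and only if there is a balanced stable partition.*

*Proof.* By induction, colors are constant on the cells of a stable partition. Conversely, the final color classes are stable, and they are balanced if the test fails. ∎

We also use a standard consequence of Rolle's theorem.

**Lemma 3.2 (see Jameson, 2006).** *If $\lambda_1,\dots,\lambda_m>0$ are distinct and $c\neq0$, then $\sum_jc_j\lambda_j^{-k}$ vanishes for at most $m-1$ real values of $k$.*

## 4 Exceptional Exponents

Fix the dense or the sparse test, and suppose that it distinguishes $G$ and $H$ with $\psi=h_{k_0}$ for some $k_0>0$. An exponent $k>0$ is ***exceptional*** if the test with $\psi=h_k$ does not distinguish them.

### 4.1 The Number of Exceptional Exponents

The sum of $h_k$ over ordered pairs is $2n\operatorname{tr}L^{-k}$, and its sum over edges is $\operatorname{tr}(LL^{-k})$. By Lemma 3.2, graphs with different Laplacian spectra therefore have fewer than $2n$ exceptional exponents. Cospectral graphs can have far more.

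**Theorem 4.1.** *For every sufficiently large $n$, there are connected graphs $G$ and $H$ on $n$ vertices for which at least $n^2/7000$ exponents are exceptional for both the dense and the sparse test. Their 1-WL color classes have size at most an absolute constant $b_0$.*

The graphs contain one chain of linear length that produces a function $f(k)$ with $\Omega(n)$ sign changes. Linearly many constant-size probes share this chain, and probe $j$ compares $f(k)$ with its own threshold $g_j(k)$. A parity gadget makes the test fail whenever any one comparison is a tie. The proof is in Appendix B.

**Theorem 4.2.** *For either test, two graphs on $n$ vertices have $O(n^3\log n)$ exceptional exponents. For the sparse test, they have $O(b^2n^2)$ if their 1-WL color classes have size at most $b$.*

The proof is in Appendix C. Together, the two theorems give a tight bound.

**Corollary 4.1.** *Fix $b\ge b_0$. Among $n$-vertex graphs with 1-WL color classes of size at most $b$, the largest number of exceptional exponents for the sparse test is $\Theta(n^2)$.*

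### 4.2 Prescribing the Exceptional Exponents

For a finite set $K$, write $h_K=(h_k)_{k\in K}$. If $h_K$ fails on a pair of graphs, then so does every subset of $K$. If some exponent succeeds, then only finitely many sets fail. For rational exponents there are no other constraints.

**Theorem 4.3.** *Let $K_1,\dots,K_r$ be finite sets of positive rationals. There are connected graphs $G$ and $H$ such that, for every nonempty finite $K\subset(0,\infty)$:*

1. *if $K\subseteq K_i$ for some $i$, then neither test with $h_K$ distinguishes $G$ and $H$;*
2. *otherwise, both tests distinguish them in one iteration.*

The proof is in Appendix D. Taking $r=1$ gives the following.

**Corollary 4.2.** *Every finite set of positive rationals is exactly the set of exceptional exponents of some pair of graphs. For nonempty finite sets $K,K'$ of positive rationals, the test with $h_K$ is at least as strong as the test with $h_{K'}$ if and only if $K'\subseteq K$.*

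For example, $K_1=\{1\}$ gives a pair that one round of biharmonic message passing separates, but no Graphormer-GD with resistance does. The choice $K_1=\{2\}$ reverses the roles. With $K_1=\{1\}$ and $K_2=\{2\}$, both distances fail alone and their concatenation succeeds.

### 4.3 Truncated and Mixed Encodings

Theorem 4.3 does not control the size of the graphs. For the exponents $1,\dots,m$, linear size is enough.

**Theorem 4.4.** *Let $m\geq1$ and $n\ge6m+14$. There are connected graphs on $n$ vertices, of maximum degree at most $8$, with the following properties.*

1. *EP-WL distinguishes them, as does one iteration of either test with $h_{m+1}$.*
2. *Neither test distinguishes them with $\psi=(h_1,\dots,h_m,A,\dots,A^m)$.*
3. *If $n\ge10m+14$, both tests still fail after the $m$ smallest distinct Laplacian eigenvalues and their projections are appended to $\psi$.*

The proof is in Appendix E. Thus the $2n$ of Flora et al. cannot be lowered below $n/6-O(1)$. They also recommend mixing truncated PEs from different families. Item 3 shows that a mixture of their three families still needs linear dimension to match EP-WL.

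## 5 Conclusion

The exponent of a harmonic PE matters on only a finite set of values, but that set can have quadratic size and can be any finite set of positive rationals. These are worst-case results in exact arithmetic.

Two gaps remain. For general graphs, our bounds are $\Omega(n^2)$ and $O(n^3\log n)$. Also, the exponents found in Theorem 4.1 are not integers, and for integer exponents our best lower bound is $n/6-O(1)$.

## A Reducing WL Tests to Matrix Entries

### A.1 Preliminaries

A ***fibered graph*** is a connected graph whose vertices are partitioned into independent sets called ***fibers***. Each fiber $F$ is a finite abelian group and carries a set, possibly empty, of ***ports***. These are distinct nontrivial homomorphisms $p:F\to\{\pm1\}$. Two distinct fibers $F,F'$ are related in exactly one of three ways.

- They have no edges between them.
- They are ***joined***: all edges between them are present.
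- They are ***linked*** through a port $p$ of $F$ and a port $q$ of $F'$, with a sign $\sigma$: here $x\sim y$ if and only if $p(x)q(y)=\sigma$.

Ordinary vertices are fibers of size one. The links form a graph on the ports, and its components are the ***wires***. Two distinct fibers are ***coupled*** if more than two wires meet both. We impose two conditions:

- A wire contains at most one port of each fiber.
- Coupled fibers are joined and are copies of the same group. Each wire that meets both uses the same port in the two copies.

**Decomposition.** All vertices of a fiber $F$ have the same degree $d_F$. For a port $p$ of $F$, let $e_p=p/\sqrt{|F|}$, extended by zero. These vectors are orthonormal, and they are orthogonal to the functions that are constant on fibers.

The adjacency block of a link is $(\mathbf 1\mathbf 1^T+\sigma pq^T)/2$. Hence $\mathbb R^{V_G}$ is the orthogonal sum of the following subspaces, each invariant under $A$ and $L$:

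- the functions that are constant on fibers;
- for each wire $W$, the span of $\{e_p:p\in W\}$;
- for each fiber $F$, the remaining functions supported on $F$, where $A=0$ and $L=d_FI$.

On a wire $W$, the Laplacian acts as a matrix $Q_W$ with diagonal entries $d_F$ and with entry $-\sigma\sqrt{|F||F'|}/2$ for each link. This matrix is positive definite because the graph is connected.

**Filters.** A ***filter*** is a matrix $M=\varphi(L)$ or $M=\varphi(A)$, for a fixed real function $\varphi$. Let $M_W$ be its restriction to the wire $W$. For $x\in F$ and $y\in F'$, the decomposition gives
$$M(x,y)=c(x,y)+\frac1{\sqrt{|F||F'|}}\sum_WM_W(p_W,q_W)\,p_W(x)q_W(y).\tag{1}$$
The sum runs over wires that have a port $p_W$ in $F$ and a port $q_W$ in $F'$. The term $c$ is constant if $F\ne F'$, and depends only on $xy^{-1}$ if $F=F'$. In particular, $M(x,x)$ is constant on each fiber.

A ***filter encoding*** is a finite list $\psi$ whose coordinates each have the form $M(x,y)$ or $M(x,x)+M(y,y)-2M(x,y)$. This covers $h_k$, $A^j$ and $\Pi_\lambda$. For $F\neq F'$, (1) gives
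$$\psi(x,y)=c+\sum_Wf_W\,p_W(x)q_W(y).\tag{2}$$
Here $c$ is a constant vector, and each coordinate of $f_W$ is a nonzero multiple of the corresponding $M_W(p_W,q_W)$.

**Twists.** To ***twist*** a port is to reverse the signs of all its links. This conjugates the matrices of its wire by a diagonal $\pm1$ matrix, so it preserves the spectra of $A$ and $L$. In (1), twisting negates $M_W(p,q)$ when exactly one of $p,q$ is twisted, and changes nothing else.

The ***block*** of $(F,F')$ is the multiset of labels on $F\times F'$.

**Lemma A.1.** *Let $H$ arise from a fibered graph $G$ by twisting ports, and consider either test with a filter encoding.*

1. *The block of $(F,F')$ is the same in $G$ and $H$, unless $F$ and $F'$ are coupled and one of them has a twisted port.*
2. *If all blocks are the same, then $G$ and $H$ are indistinguishable.*

*Proof.* Append $A$ to $\psi$. Both dense and sparse labels are functions of this larger encoding.

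Suppose that $F=F'$ or that the two fibers are coupled. By (1), the encoding on $F\times F'$ depends only on $xy^{-1}$, so all its rows are equal as multisets. Twisting has no effect if $F=F'$ or if neither fiber has a twisted port.

Otherwise, the sum in (2) has at most two terms. For a uniformly random $y\in F'$, two distinct ports give independent uniform signs. So every row is distributed as $c\pm f_W\pm f_{W'}$, with absent terms omitted, whatever the twists. This proves item 1.

In all cases, the rows of a block are equal within each graph. If the blocks also agree between the graphs, unite the two copies of each fiber into one cell. This partition is stable and balanced, and Lemma 3.1 proves item 2. ∎

### A.2 Theta Graphs

A ***theta graph*** is a fibered graph with two joined fibers $S$ and $T$, both copies of
$$\{x\in\{\pm1\}^r:x_1\cdots x_r=1\}\times\mathbb Z_w,\qquad r\ge3,\ w\geq 1.$$
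Their ports $s_1,\dots,s_r$ and $t_1,\dots,t_r$ are the sign coordinates. A wire $W_i$ contains $s_i$ and $t_i$, and every other fiber has at most one port.

**Lemma A.2.** *Let $G$ be a theta graph, and obtain $H$ by twisting $t_1$. Either test with a filter encoding $\psi$ distinguishes $G$ and $H$ if and only if, for every $i$, some filter $M$ used in $\psi$ has $M_{W_i}(s_i,t_i)\ne0$. In that case one iteration suffices.*

*Proof.* By Lemma A.1, only the block of $(S,T)$ and its transpose can differ. By (2), this block is distributed as $c+\sum_i\varepsilon_if_{W_i}$. The sign vector $\varepsilon$ is uniform subject to $\prod\varepsilon_i=1$ in $G$, and subject to $\prod\varepsilon_i=-1$ in $H$.

If some $f_{W_i}=0$, the blocks agree and the test fails. Otherwise, choose a linear functional $\alpha$ that is nonzero on every $f_{W_i}$. Then
$$\sum_{\varepsilon\in\{\pm1\}^r}\Big(\prod_i\varepsilon_i\Big)\exp\Big(\sum_i\varepsilon_i\alpha(f_{W_i})\Big)=\prod_i2\sinh\alpha(f_{W_i})\ne0,$$
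so the blocks differ. The multisets of all labels in $G$ and in $H$ then differ, and the first iteration detects this. ∎

### A.3 Two Wires

A ***short wire*** consists of ports $s$ and $t$, each linked positively to the port of a ***middle fiber*** of size 2.

**Lemma A.3.** *For a short wire and $k>0$, we have $0<Q^{-k}(s,t)\le\lambda_{\min}(Q)^{-k}$. With the other entries of $Q$ fixed, $Q^{-k}(s,t)$ is strictly decreasing in the degree of the middle fiber.*

*Proof.* An entry is at most the operator norm, which gives the upper bound. For large $c$, write
$$Q^{-k}=\frac1{\Gamma(k)}\int_0^\infty\theta^{k-1}e^{-\theta c}\sum_{i\ge0}\frac{\theta^i}{i!}(cI-Q)^i\,d\theta .$$
Each $(cI-Q)^i(s,t)$ is nonnegative and nonincreasing in the middle degree. It is positive for $i=2$ and strictly decreasing for $i=3$. ∎

A ***chain of length $m$*** has fibers $C_0,\dots,C_m$ of size 2 and $B_1,\dots,B_m$ of size 4, each with one port. The links $C_{i-1}C_i$ and $C_{i-1}B_i$ are positive, and the link $B_iC_i$ is negative.

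Some ports of other fibers, including one called $s$, are linked positively to $C_0$. Some others, including one called $t$, are linked positively to $C_m$. These terminal ports have no other links, and the chain fibers have no other edges. Thus $d_{B_i}=2$ for all $i$, and $d_{C_i}=6$ for $0<i<m$.

**Lemma A.4.** *Suppose that $C_0$, $C_m$ and the fibers of $s$ and $t$ have degree at most $d$. For $0<k<m+1$,*
$$Q^{-k}(s,t)=\frac{\sin\pi k}{\pi}\,I(k),\qquad\text{where }I(k)\ge35^{-m}(d+1)^{-4}.$$
*Moreover, $Q^{-(m+1)}(s,t)\ne0$.*

*Proof.* For $y\ge0$, let $\rho(y)=(Q+yI)^{-1}(s,t)$. Take the Schur complement of $Q+yI$ onto $s,C_0,\dots,C_m,t$. It is tridiagonal and positive definite. Eliminating $B_i$ changes the entry between $C_{i-1}$ and $C_i$ to
$$-1-\frac{(-\sqrt2)(\sqrt2)}{2+y}=-\frac y{2+y}.$$
The two outer off-diagonal entries are constants $-\omega_s$ and $-\omega_t$, with $\omega_s,\omega_t\ge1$. If $\Delta(y)>0$ is the determinant of the Schur complement, the cofactor formula gives
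$$\rho(y)=\frac{\omega_s\omega_t}{\Delta(y)}\Big(\frac y{2+y}\Big)^m.$$
So $\rho$ is positive for $y>0$ and vanishes to order exactly $m$ at $0$. Since $\rho(y)=\sum_{i\ge0}(-y)^iQ^{-i-1}(s,t)$ near $0$, the last claim follows.

For $0<k<1$ and $\lambda>0$, we have $\lambda^{-k}=\frac{\sin\pi k}\pi\int_0^\infty\frac{y^{-k}}{\lambda+y}\,dy$. This proves the formula on $(0,1)$, with
$$I(k)=\int_0^\infty y^{-k}\rho(y)\,dy.$$
Since $\rho(y)=O(y^m)$ at $0$ and $\rho(y)=O(1/y)$ at infinity, $I$ is analytic on $0<\operatorname{Re}k<m+1$. The formula extends to this strip by analytic continuation.

Finally, taking this Schur complement does not increase diagonal entries. For $y\in[1/2,1]$, Hadamard's inequality therefore gives $\Delta(y)\le7^{m-1}(d+1)^4$. On the same interval, $y^{-k}\ge1$ and $y/(2+y)\ge1/5$. Integrating over it gives the bound on $I(k)$. ∎

## B There Can Be Quadratically Many Exceptional Exponents

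### B.1 Construction

Let $P=1600$, let $m$ be large, and let $\tau\in\{\pm1\}$. We build a fibered graph from four parts.

**Chain.** There is one chain of length $m$.

**Probes.** For each $j\in\{1,\dots,m\}$ and sign $\sigma$, probe $(j,\sigma)$ has two joined fibers $S_j^\sigma$ and $T_j^\sigma$. Both are copies of $\{\pm1\}^3$ with the five ports $a,b,c,ab,ac$, where $a,b,c$ are the coordinates.

- The port $ab$ of $S_j^\sigma$ is linked to $C_0$, and the port $ab$ of $T_j^\sigma$ is linked to $C_m$.
- For each of $a,b,c,ac$, the two copies of that port are linked to a private middle fiber of size 2.
- The link at port $ac$ of $T_j^+$ and the link at port $ab$ of $T_j^-$ are negative. All other probe links are positive.

**Hubs.** Vertices $u_1,\dots,u_{2P+m}$ form a clique. The middle fiber for $ac$ in probe $(j,\sigma)$ is joined to $u_1,\dots,u_{2P+j}$. Every other fiber of every probe is joined to $u_1,\dots,u_P$.

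**Parity path.** Layer $j\in\{1,\dots,m\}$ has four vertices $z_j^{\varepsilon,\sigma}$, indexed by two signs.

- The vertex $z_j^{\varepsilon,\sigma}$ is joined to $S_j^\sigma$. For $j<m$, it is also adjacent to $z_{j+1}^{\varepsilon\sigma,+}$ and $z_{j+1}^{\varepsilon\sigma,-}$.
- A vertex $z_0$ is adjacent to $z_1^{+,+}$, to $z_1^{+,-}$ and to one leaf.
- A vertex $z_{m+1}$ is adjacent to two leaves and to the two vertices $z_m^{\varepsilon,\sigma}$ with $\varepsilon\sigma=\tau$.

Let $G$ be the graph with $\tau=+1$, and let $H$ be the graph with $\tau=-1$. Each has $59m+3207$ vertices. To reach exactly $n$ vertices, take $m=\lfloor(n-3207)/59\rfloor$ and attach at most 58 leaves to $u_1$. The degrees of the non-leaf vertices are as follows.

| Vertices | Degree |
|---|---|
| $z_0$; $z_{m+1}$ | $3$; $4$ |
| $B_i$; interior $C_i$; $C_0$ and $C_m$ | $2$; $6$; $8m+3$ |
| layers $1,\dots,m$ | $10$, $11$ or $12$ |
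| $S_j^\sigma$; $T_j^\sigma$ | $P+15$; $P+13$ |
| middle fibers for $a,b,c$; for $ac$ | $P+8$; $2P+8+j$ |
| hubs | more than $2P$ |

The only coupled pairs are $(S_j^\sigma,T_j^\sigma)$.

Let $f(k)$ be the entry $Q^{-k}(s,t)$ of the chain when all its terminal links are made positive. By symmetry, it is the same for every probe. Let $g_0(k)$ be the corresponding entry of the short wires for $a,b,c$. Let $g_j(k)$ be the entry of the wire for $ac$ in a probe with index $j$, again with positive links.

The short wires have off-diagonal entries $-2$, so their eigenvalues exceed $P$ by Gershgorin's theorem. Lemma A.3 gives, for $k>0$,
$$P^{-k}\ge g_0(k)>g_1(k)>\dots>g_m(k)>0.\tag{3}$$

For $x\in S_j^\sigma$ and $y\in T_j^\sigma$, put $\alpha=a(x)a(y)$, $\beta=b(x)b(y)$ and $\gamma=c(x)c(y)$. Along any row, these are independent uniform signs. By (1),
$$h_k(x,y)=\text{const}-\tfrac14\Big[g_0(k)(\alpha+\beta+\gamma)+\sigma\alpha\big(f(k)\beta-g_j(k)\gamma\big)\Big].\tag{4}$$

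### B.2 Proof of Theorem 4.1

**Step 1: if $f(k)=g_j(k)$ for some $j\ge1$, both tests fail.** Obtain $G_j$ from $G$ by twisting the ports $ab$ and $ac$ in both $T_j^+$ and $T_j^-$. In the two affected coupled blocks, this replaces $\sigma$ by $-\sigma$ in (4) and keeps the constant. When $f(k)=g_j(k)$, exchanging $\beta$ and $\gamma$ undoes the change. So $G$ and $G_j$ are indistinguishable by Lemma A.1.

It remains to see that $G_j\cong H$. The twists exchange the sign patterns of probes $(j,+)$ and $(j,-)$. Consider the map that exchanges these two probes, sends
$$z_j^{\varepsilon,\sigma}\mapsto z_j^{\varepsilon,-\sigma},\qquad z_i^{\varepsilon,\sigma}\mapsto z_i^{-\varepsilon,\sigma}\quad(j<i\le m),$$
and fixes everything else. It preserves the edges at $z_0$, between layers, and at probes. It negates $\varepsilon\sigma$ in layer $m$. Hence it is an isomorphism from $G_j$ to $H$.

**Step 2: there are at least $m^2/2$ such exponents.** Let $k\in\mathbb Z+\frac12$ satisfy $m/2\le k\le m+\frac12$. For large $m$, Lemma A.4 and (3) give
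$$|f(k)|\ge\frac{35^{-m}}{\pi(8m+4)^4}>40^{-m}\ge P^{-k}\ge g_j(k).$$
The sign of $f$ alternates along these points, and there are at least $m/2+1$ of them. So each $f-g_j$ has at least $m/2$ positive zeros. By (3), different values of $j$ give disjoint sets of zeros. For large $n$, we have $m^2/2\ge n^2/7000$.

**Step 3: the sparse test succeeds for every $k\in(1,2)$.** Here $f(k)<0<g_j(k)$. Among $\alpha,\beta,\gamma,\alpha\beta,\alpha\gamma$, the only triples with product identically $1$ are $\{\alpha,\beta,\alpha\beta\}$ and $\{\alpha,\gamma,\alpha\gamma\}$. The third central moment of a row of (4) is therefore
$$\tfrac6{64}\,\sigma\,g_0(k)^2\big(g_j(k)-f(k)\big),\tag{5}$$
which has sign $\sigma$.

Suppose that a balanced stable partition exists. Vertices in one cell have equal degrees and have neighbors in the same cells. So the path $z_0,z_1^{+,+},\dots,z_m^{+,+},z_{m+1}$ in $G$ is matched by a walk in $H$ through the same cells. By the degree table, this walk goes from $z_0$ to $z_{m+1}$ through layer vertices only. Its length forces its $j$th inner vertex to be some $z_j^{\varepsilon_j,\sigma_j}$.

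A vertex $x\in S_j^+$ of $G$ then shares a cell with a neighbor $x'$ of $z_j^{\varepsilon_j,\sigma_j}$ in $H$. Since $x'$ has degree $P+15$, it lies in $S_j^{\sigma_j}$. The vertices $x$ and $x'$ have the same multiset of labels to their neighbors of degree $P+13$. Those neighbors form $T_j^+$ and $T_j^{\sigma_j}$, respectively. By (5), $\sigma_j=+1$ for every $j$.

Since $\varepsilon_1=+1$ and $\varepsilon_{j+1}=\varepsilon_j\sigma_j$, we get $\varepsilon_m\sigma_m=+1$. This contradicts $\tau=-1$.

**Step 4: the dense test succeeds for some $k$.** Consider the finitely many functions $\kappa\mapsto h_\kappa(u,v)$ that occur in $G$ and $H$. By Lemma 3.2, there is $k\in(1,2)$ at which distinct functions take distinct values. The value $h_k(u,v)$ then determines $h_{-1}(u,v)$. We have
$$h_{-1}(u,v)=\deg u+\deg v+2A(u,v)\quad(u\ne v),\qquad\sum_vh_{-1}(u,v)=n\deg u+\operatorname{tr}L.$$
The two graphs have the same $n$ and $\operatorname{tr}L$. So in a stable partition for the dense test, degree is constant on cells, and the label and cells of a pair determine its adjacency. Such a partition is also stable for the sparse test. By Step 3, it is not balanced.

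**Step 5: the color classes are bounded.** The hubs $u_{2P+1},\dots,u_{2P+m}$ have distinct degrees, so every degree above $2P$ occurs $O(1)$ times. There are also only $O(1)$ vertices of degree $1$, $3$ or $4$.

The 1-WL color of a vertex in $S_j^\sigma$ or $T_j^\sigma$ determines $j$, because for large $m$ its least neighbor degree above $2P$ is $2P+8+j$. The layer vertices and the middle fibers for $a,b,c$ inherit $j$ from their neighbors in $S_j^\sigma$. Only $O(1)$ vertices have a given index $j$.

Finally, the color of a chain vertex of degree $2$ or $6$ determines its distance to the nearest vertex of degree above $6$. Each such distance occurs $O(1)$ times. ∎

## C There Are $O(n^3\log n)$ Exceptional Exponents

### C.1 Proof of Theorem 4.2

Regard each label other than $\bot$ as the whole function $k\mapsto h_k(u,v)$. By Lemma 3.2, two distinct labels agree at fewer than $2n$ exponents. We refine a partition of $V$ using these function labels, and record some pairs of distinct labels along the way. Call $k$ ***good*** if no recorded pair agrees at $k$.

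**The procedure.** Start with the one-cell partition and call $\mathrm{Refine}(V,V)$. For unions of cells $U$ and $U'$, the call $\mathrm{Refine}(U,U')$ repeats the following step while there is a non-uniform ordered pair of cells $(X,Y)$, with one cell inside $U$ and the other inside $U'$.

1. Group the vertices of $X$ by their rows into $Y$. Let $X_1$ be a smallest group, and let $R_1$ be its row.
2. For each other group, with row $R$, choose a label $f$ that occurs more often in $R$ than in $R_1$. Record $(f,g)$ for every label $g\ne f$ that occurs in $R_1$.
3. Split $X$ into $X_1$ and $X\setminus X_1$, and call $\mathrm{Refine}(X_1,Y)$.

Every step splits a cell, so there are fewer than $2n$ steps. The final partition $\mathcal P$ is stable for the function labels, and hence stable at every exponent. Some exponent distinguishes the graphs, so $\mathcal P$ is not balanced.

**Good exponents are not exceptional.** Let $k$ be good, and let $\mathcal R$ be stable at $k$. We show by induction that $\mathcal R$ refines the current partition.

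In item 2, the value $f(k)$ occurs more often in $R$ evaluated at $k$ than in $R_1$ evaluated at $k$. By induction, $X$ and $Y$ are unions of cells of $\mathcal R$. Vertices in one cell of $\mathcal R$ have equal evaluated rows into $Y$, so $X_1$ is also a union of cells of $\mathcal R$.

Thus $\mathcal R$ refines $\mathcal P$ and is not balanced. By Lemma 3.1, the test succeeds at $k$.

**The number of recorded pairs.** Consider one step. Let $r$ be the number of distinct labels in $R_1$. There are at most $2n/|X_1|$ groups, so the step itself records at most $2nr/|X_1|$ pairs.

Let $s\ge1$ be the number of splits made by the step and its recursive call. When that call returns, $Y$ consists of at most $s+1\le2s$ cells. Within each such cell $Y'$, all vertices have the same row into $X_1$. Labels are symmetric, so $X_1\times Y'$ contains at most $|X_1|$ distinct labels. Hence $r\le2s|X_1|$, and the step records at most $4ns$ pairs.

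Steps at the same recursion depth account for disjoint sets of splits, so together they record at most $8n^2$ pairs. Since $|X_1||Y|\le|U||U'|/2$, the depth is $O(\log n)$. In total, $O(n^2\log n)$ pairs are recorded, and $O(n^3\log n)$ exponents are not good.

**Bounded color classes.** For the sparse test, every stable partition refines the 1-WL partition of $V$, so we may start the procedure from that partition. Its cells have size at most $2b$, and each step records at most $4b^2$ pairs. This leaves at most $16b^2n^2$ exceptional exponents. ∎

## D Every Rational Failure Pattern Occurs

### D.1 Preliminaries

A ***Jacobi matrix*** is a symmetric tridiagonal matrix with diagonal entries $a_j$ and positive off-diagonal entries $b_j$. We use the following classical correspondence (see de Boor & Golub, 1978). The identity
$$\varphi(J)(1,1)=\int\varphi\,d\nu\qquad\text{for all }\varphi$$
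defines a bijection between $m\times m$ Jacobi matrices $J$ and probability measures $\nu$ supported on exactly $m$ real points.

The numbers $a_j$ and $b_j^2$ are the recurrence coefficients of the monic orthogonal polynomials of $\nu$. Gram–Schmidt computes them by rational operations. So they depend continuously on the atoms and weights of $\nu$, and are rational when those are.

**Lemma D.1.** *Let $K$ be a finite set of positive rationals, let $m=|K|+3$, and let $0<\delta<1/2$. There are $m\times m$ Jacobi matrices $J_+$ and $J_-$ such that:*

1. *in both matrices, $a_1=1$ and all $a_j$ and $b_j^2$ are rational;*
2. *all $a_j$ are as close to $1$, and all $b_j$ as close to $\delta$, as we wish;*
3. *for $k>0$, we have $J_+^{-k}(1,1)=J_-^{-k}(1,1)$ if and only if $k\in K$.*

*Proof.* Let $q$ be a common denominator of $K$. The Jacobi matrix with all $a_j=1$ and all $b_j=\delta$ is positive definite. Approximate its measure by one with positive rational weights $w_j$ whose atoms $\lambda_j$ are $q$th powers of positive rationals.

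The $m-1$ equations
$$\sum_{j=1}^mc_j\lambda_j^{-k}=0,\qquad k\in K\cup\{0,-1\},$$
have rational coefficients, so they have a nonzero rational solution $c$. By Lemma 3.2, the sum vanishes at no other real $k$.

For a small rational $\eta>0$, give the atoms the weights $w_j\pm\eta c_j$. The equations for $k=0$ and $k=-1$ show that these are probability measures with a common mean $a$, which is rational and close to $1$. Let $J_\pm$ be their Jacobi matrices divided by $a$. Items 1 and 2 hold, and item 3 follows from
$$J_+^{-k}(1,1)-J_-^{-k}(1,1)=2\eta a^k\sum_jc_j\lambda_j^{-k}.\qquad∎$$

### D.2 Proof of Theorem 4.3

By repeating sets, we may assume $r\ge3$. By Lemma A.2, it suffices to build a theta graph in which the positive zeros of $k\mapsto Q_{W_i}^{-k}(s_i,t_i)$ are exactly $K_i$.

Put $\delta=1/(10r)$ and $|S|=|T|=\delta N$, for an integer $N$ chosen below. Apply Lemma D.1 to each $K_i$. For each resulting matrix $J_\pm$, suppressing the index $i$, define the rationals
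$$n_2^\pm=\frac{2(b_1^\pm)^2}\delta,\qquad n_{j+1}^\pm=\frac{4(b_j^\pm)^2}{n_j^\pm}\quad(2\le j<m).$$
These all equal $2\delta$ when every $b_j^\pm=\delta$. So we may assume that $n_j^\pm<3\delta$ and $a_j^\pm>1/2$ throughout. Choose $N$ so that $2^{r-1}$ divides $\delta N$, and so that all $n_j^\pm N$ and $a_j^\pm N$ are even integers.

The wire $W_i$ has two paths of one-port fibers $F_2^\pm,\dots,F_m^\pm$, with $|F_j^\pm|=n_j^\pm N$. Consecutive fibers on a path are linked positively. The fiber $F_2^\pm$ is linked positively to $s_i$, and with sign $\pm$ to $t_i$.

So far, every degree is at most $(1+3r)\delta N<N/2$. Join each fiber to its own new fiber without ports. Choose the sizes of the new fibers so that $d_S=d_T=N$ and $d_{F_j^\pm}=a_j^\pm N$. The resulting graph is connected.

In $Q_{W_i}$, the entries between $F_2^\pm$ and the ports $s_i,t_i$ have absolute value $Nb_1^\pm/\sqrt2$. The entry between $F_j^\pm$ and $F_{j+1}^\pm$ is $-Nb_j^\pm$.

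Replace the basis vectors $e_{s_i},e_{t_i}$ by $(e_{s_i}\pm e_{t_i})/\sqrt2$. Then $Q_{W_i}$ becomes $NJ_+\oplus NJ_-$ with its off-diagonal entries negated. This negation is a conjugation by a diagonal sign matrix, so it does not affect diagonal entries of powers. Hence
$$Q_{W_i}^{-k}(s_i,t_i)=\tfrac12N^{-k}\big(J_+^{-k}(1,1)-J_-^{-k}(1,1)\big).$$
For $k>0$, this vanishes exactly when $k\in K_i$. ∎

## E Mixed Encodings Need Linear Dimension

### E.1 Proof of Theorem 4.4

Take a theta graph with $r=3$ and $|S|=|T|=4$. Let $W_1$ be a chain of length $m$ whose only terminal ports are $s_1$ and $t_1$. Let $W_2$ and $W_3$ be short wires. This uses $6m+14$ vertices.

Arrange the remaining $N=n-6m-14$ vertices, if there are any, in a path with one end joined to $S$. The maximum degree is at most $8$. Call this graph $G$, and obtain $H$ by twisting $t_1$.

**Item 1.** By Lemmas A.3 and A.4, $Q_{W_i}^{-(m+1)}(s_i,t_i)\ne0$ for each $i$. It follows that on each wire some $\Pi_\lambda$ also has a nonzero $(s_i,t_i)$ entry. The graphs are cospectral, so Lemma A.2 applies both to $h_{m+1}$ and to EP-WL.

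**Item 2.** By Lemma A.4, $Q_{W_1}^{-k}(s_1,t_1)=0$ for $k=1,\dots,m$. The ports $s_1$ and $t_1$ are $m+2$ links apart, so the same entry of $A,\dots,A^m$ vanishes on $W_1$. By Lemma A.2, both tests fail.

**Item 3.** We show that $Q_{W_1}$ has no eigenvalue below $2/3$, while $L$ has at least $m$ distinct eigenvalues below $2/3$. The first $m$ projections then vanish on $W_1$, and Lemma A.2 applies again.

Give $C_i$, $B_i$ and $s_1$ the coordinates $x_i$, $z_i$ and $x_s$. The quadratic form of $Q_{W_1}$ is the sum of two end terms and the $m$ terms
$$(x_{i-1}-x_i)^2+(\sqrt2x_{i-1}-z_i)^2+(\sqrt2x_i+z_i)^2.$$
With $u=(x_{i-1}-x_i)/2$ and $v=(x_{i-1}+x_i)/2$, such a term equals
$$8u^2+4v^2-4\sqrt2uz_i+2z_i^2\ \ge\ \tfrac23(u^2+v^2+z_i^2)=\tfrac23\Big(\frac{x_{i-1}^2+x_i^2}2+z_i^2\Big).$$
The inequality holds because $(8-\frac23)(2-\frac23)>8$.

Since $d_S\ge7$, the end term at $s_1$ is at least $(\sqrt2x_0-x_s)^2+6x_s^2\ge x_0^2+x_s^2$. The same bound holds at $t_1$. Summing gives $\lambda_{\min}(Q_{W_1})\ge2/3$.

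Now suppose that $N\ge4m$. Let $Z$ consist of the $N-1$ path vertices that are not adjacent to $S$. Ordered from the leaf, the principal submatrix of $L$ on $Z$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Its eigenvalues are
$$2-2\cos\frac{(2j-1)\pi}{2N-1},\qquad 1\le j\le N-1.$$
The first $m$ of these are at most $2-\sqrt2<2/3$.

Let $U$ be the smallest $L$-invariant subspace that contains the indicator of the leaf. Since $U$ is cyclic, $L$ has simple spectrum on it. Working inward from the leaf shows that $U$ contains every vector supported on $Z$. By the Courant–Fischer theorem, $L|_U$ has at least $m$ eigenvalues below $2/3$, and they are distinct. ∎
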